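# The limits of plug-in bias correction for the minimum normal mean under the tree-order restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control is compared with $s$ treatments under the tree-order restriction. The populations are normal with a known common variance, and the treatment samples have equal size. Chaudhuri and Perlman reduced the bias of the restricted maximum likelihood estimator (MLE) of the control mean by adding a function of the estimated treatment effects. We determine how much any correction of this form can achieve.

Suppose that the treatment sample size is fixed and the control sample size is proportional to $s$. If the effects are estimated by the positive parts of the observed differences, the smallest possible maximum mean squared error has exact order $s^{-1/2}(\log s)^{-2}$, both for the MLE and for the Cohen–Sackrowitz estimator. If the MLE is corrected with its own estimates of the effects, it is $s^{-1/2+o(1)}$. The control sample mean achieves order $s^{-1}$. For the Cohen–Sackrowitz estimator we find the exact order for all sample sizes and show that an iterated bootstrap attains it.

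## 1. INTRODUCTION

Let $X_0,\dots,X_s$ be the means of independent samples from $N(\mu_i,\sigma^2)$, $i=0,\dots,s$, with $\sigma$ known. The control sample has size $n_0$ and each treatment sample has size $n$. The tree-order restriction is $\Delta_i\equiv\mu_i-\mu_0\ge0$ for $i\ge1$. Choose units so that $\sigma^2/n=1$, write $x^\pm=\max(\pm x,0)$, and set

$$m=\frac{n_0}{n},\quad \gamma=\frac ms,\quad p=\frac1{1+\gamma},\quad Y_i=X_i-X_0,\quad \hat F(t)=\frac1s\sum_{i=1}^s(X_i-t)^- .$$

Thus $\operatorname{Var}X_0=1/m$ and $\operatorname{Var}Y_i=\tau^2\equiv1+1/m$. The restricted MLE $\hat\mu_0$ is the unique root $t$ of

$$\gamma t+\hat F(t)=\gamma X_0, \tag{1.1}$$

and $\hat\mu_i=\max(\hat\mu_0,X_i)$. The estimator of Cohen and Sackrowitz (2002) (CSE), as extended to unequal sample sizes by Chaudhuri and Perlman [CP] (2007), is

$$\check\mu_0=X_0-p\hat F(X_0),\qquad \check\mu_i=\check\mu_0+Y_i^+. \tag{1.2}$$

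Lee (1988) showed that the bias of $\hat\mu_0$ can diverge as $s\to\infty$, and Hwang and Peddada (1994) criticized the MLE on this ground. [CP] (2007) showed that its error stays bounded in probability when $n_0$ grows linearly in $s$. Some bias remains. For paired data ($n_0=s$, $n=1$) and equal means, they report limiting biases of $-0.276$ for the MLE (simulated) and $-0.1995$ for the CSE.

Following [CP] (2005), they then subtract from $\hat\mu_0$ its bias function, evaluated at one of

$$\hat\Delta^{(1)}_i=Y_i^+,\qquad \hat\Delta^{(2)}_i=\hat\mu_i-\hat\mu_0 .$$

At $s=100$ the simulated bias falls to $-0.065$ and $-0.087$, respectively. We ask how far this approach can be taken.

Define

$$R_C=\inf_B\sup_\mu E_\mu\big(\check\mu_0+B(\hat\Delta^{(1)})-\mu_0\big)^2,\qquad R_j=\inf_B\sup_\mu E_\mu\big(\hat\mu_0+B(\hat\Delta^{(j)})-\mu_0\big)^2 .$$

Here $j=1,2$, $\mu$ ranges over the whole tree-order cone, and $B$ is any measurable function, which may depend on $s$ and $m$. Every estimator in these classes is translation equivariant, so its bias depends only on $\Delta$. Each class therefore contains the parametric bootstrap corrections of every depth based on its estimate of $\Delta$. By Jensen's inequality, Monte Carlo randomization of $B$ cannot lower the risk.

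Put $\epsilon_s=s^{-1/4}/\log s$ for $s\ge2$. Theorems 4.1, 5.1 and 5.2 show that

$$R_C\asymp \frac1m+p^2\epsilon_s^2\quad\text{for all } m>0,$$

and that, if $\gamma$ is bounded away from zero,

$$R_1\asymp \frac1m+p^2\epsilon_s^2,\qquad R_2\asymp\frac1m+p^2s^{-1/2+o(1)} .$$

For paired data, suitable corrections thus make both estimators uniformly consistent. However, every correction has maximum risk at least $s^{1/2-o(1)}$ times that of $X_0$. We also find the exact order of the bias–variance trade-off for estimating a nonnegative normal mean from its MLE (Theorem 3.2).

Bootstrap iteration was studied by Hall and Martin (1988). Its bias has been analyzed for smooth functionals of a normal mean by Koltchinskii and Zhilova (2021), and for the binomial model by Jiao and Han (2020), who show that it can diverge. Here the resampling is from an estimate truncated at a boundary, and the depth grows without bound.

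Doss and Sethuraman (1989) showed, under regularity conditions, that vanishing bias forces unbounded variance when no unbiased estimator exists. Derumigny and Schmidt-Hieber (2023) give general inequalities for this trade-off. Our lower bounds use the Hellinger modulus method of Donoho and Liu (1991); see also Polyanskiy and Wu (2019). The new work is the evaluation of this modulus for censored normal mixtures, including its logarithmic factor. Carpentier et al. (2021) obtain minimax rates for a minimum normal mean from uncensored data without a control sample. We know of no earlier risk lower bound for the corrections of [CP] beyond the bound $1/m$ that holds for all estimators.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute in Sections 2–4 unless marked otherwise. Also $Z\sim N(0,1)$, $\bar\Phi=1-\Phi$, and $\Psi(x)=E(x+Z)^-$, so that $\Psi'=-\bar\Phi$.

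## 2. A WIENER–HOPF FACTORIZATION

For bounded $f$ on $[0,\infty)$ let

$$Pf(x)=Ef\big((x+Z)^+\big).$$

This is one step of resampling from a truncated estimate. It is also the transition operator of a random walk held at zero, so the classical factorization for such walks applies (Spitzer (1956)). We derive the identities needed and then estimate the factors.

Write $\mathcal Fg(\omega)=\int e^{i\omega x}g(dx)$, $\lambda(\omega)=e^{-\omega^2/2}$, and $Hg(\omega)=\pi^{-1}\,\mathrm{p.v.}\!\int g(t)(\omega-t)^{-1}dt$. For $\zeta\in\mathbb C\setminus(-\infty,-1]$ set

$$\ell=\log(1+\zeta\lambda),\qquad M=\frac{\zeta\lambda}{1+\zeta\lambda},\qquad \kappa=(1+\zeta)^{-1/2},\qquad \alpha=\frac1\pi\int_0^\infty M\,d\omega .$$

Then $\ell'=-\omega M$, and $\ell=\mathcal FL$ for an even Schwartz function $L$. Let $L_\pm=L1_{\{\pm x>0\}}$ and define the convolution exponentials

$$v=\exp_*(-L_+),\qquad u=\exp_*(L_-).$$

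These are complex measures on $[0,\infty)$ and $(-\infty,0]$, respectively, with finite moments of all orders. Since $\mathcal FL_+=(\ell+iH\ell)/2$,

$$\chi\equiv\mathcal Fv=e^{-\mathcal FL_+}=(1+\zeta\lambda)^{-1/2}e^{-iH\ell/2},\qquad v+\zeta\,\phi*v=u . \tag{2.1}$$

The total masses of $v$ and $u$ are $\kappa$ and $1/\kappa=\kappa(1+\zeta)$.

For $x\ge0$ put $W(x)=v((x,\infty))$ and $J(x)=\int_x^\infty W$, and let both vanish for $x<0$. Integrating the second identity in (2.1) over $(-\infty,x]$ gives

$$\phi*W(x)+\kappa\bar\Phi(x)=\begin{cases}-W(x)/\zeta,&x\ge0,\\ \{u((x,0])-\kappa\}/\zeta,&x<0.\end{cases} \tag{2.2}$$

On $[0,\infty)$ we have $(PJ)'=-\phi*W$, and $J$, $PJ$, $\Psi$ vanish at infinity. Hence

$$(I+\zeta P)J=-\zeta\kappa\Psi. \tag{2.3}$$

Finally, $\int_0^\infty xL=\frac12H\ell'(0)=\alpha$ and $\int_0^\infty x^2L=-\frac12\ell''(0)=\frac12(1-\kappa^2)$. Differentiating $\chi$ at zero therefore yields

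$$\int W=-\kappa\alpha,\qquad \int xW=\frac\kappa2\Big(\alpha^2-\frac12+\frac{\kappa^2}2\Big). \tag{2.4}$$

**Lemma 2.1.** *Let $\zeta=e^{\Omega^2/2+i\theta}$ with $|\theta|\le3\pi/4$. For all sufficiently large $\Omega$:*

(a) $\|W\|_\infty\le C\Omega^4$;

(b) $\|J\|_\infty\le C\Omega^{-2}$;

(c) *if $\theta=0$, then* $\int_0^\infty(\Omega+x)^2W^2\,dx\le C\Omega$.

*Proof.* We first bound $\chi$. For $t\ge0$ we have $|1+te^{\pm i\theta}|\ge c(1+t)$, so $|M|\le C\min(1,e^{(\Omega^2-\omega^2)/2})$. With $M'=-\omega M(1-M)$ this gives

$$\|\ell\|_1\le C\Omega^3,\qquad \|\ell\|_2\le C\Omega^{5/2},\qquad \|\ell^{(j)}\|_2\le C\Omega^{j+1/2}\quad(j=1,2,3). \tag{2.5}$$

Let $D=\big||\omega|-\Omega\big|+1/\Omega$. Write $\ell=\ell_0+i\theta\eta+r$, where

$$\ell_0=\tfrac12(\Omega^2-\omega^2)^+,\qquad \eta=\Omega\int_{\Omega-1/\Omega}^{\Omega}1_{[-a,a]}\,da .$$

The remainder $r$ is continuous. It equals $i\theta(1-\eta)+\log(1+1/(\zeta\lambda))$ for $|\omega|\le\Omega$, and $\ell$ elsewhere. Hence $|r^{(j)}|\le C\Omega^je^{-\Omega D/4}$ almost everywhere for $j=0,1$, and on $|\omega|>\Omega$ for $j=2$.

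Splitting the integral for $Hr$ at $|t-\omega|=1/\Omega$ gives
$$|Hr|\le C(\|r'\|_\infty/\Omega+\Omega\|r\|_1)\le C.$$
For $|\omega|\ge\Omega+1/\Omega$, splitting the integral for $H(r')$ at $|t-\omega|=(|\omega|-\Omega)/2$ gives

$$|(Hr)'|\le CD\Omega^2e^{-c\Omega D}+C\|r'\|_1/D\le C/D .$$

Since $H1_{[-a,a]}=\pi^{-1}\log|(\omega+a)/(\omega-a)|$, we also have $|H\eta|\le\pi^{-1}\log\{(|\omega|+\Omega)/D\}+C$ everywhere, and $|(H\eta)'|\le C/D$ for $|\omega|\ge\Omega+1/\Omega$.

By (2.1), $\chi=Ae^{-iH\ell_0/2}$ with $A=\exp\{(-\ell+\theta H\eta-iHr)/2\}$. The preceding bounds show that

$$|A|\le Ce^{-\ell_0/2}\Big(\frac{|\omega|+\Omega}{D}\Big)^{3/8}\le C\Omega^{3/4}e^{-\ell_0/2},\qquad |A'|\le\frac{C|A|}{D}\ \text{ for }|\omega|\ge\Omega+\frac1\Omega. \tag{2.6}$$

By (2.5), Plancherel's theorem and the Cauchy–Schwarz inequality, $\int(1+x^2)|L|\le C\Omega^{C}$. This bounds the first two derivatives of $\mathcal FL_+$. Since $|\chi|=|A|$,

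$$|\chi|+|\chi'|+|\chi''|\le C\Omega^Ce^{-\Omega^2/4}\quad\text{on }[-1,1]. \tag{2.7}$$

(a) Use $|e^z-1|\le|z|\max(1,|e^z|)$ and Plancherel's theorem. The density of $v-\delta_0$ has $L^1$ norm at most

$$C(\|\chi-1\|_2+\|\chi'\|_2)\le C\Omega^{3/4}(\|\ell\|_2+\|\ell'\|_2)\le C\Omega^4 .$$

(b) We have $\mathcal FJ=\{\kappa+\omega\chi'(0)-\chi(\omega)\}/\omega^2$, and Fourier inversion with symmetric limits holds at each $x>0$. By (2.7), the range $|\omega|\le1$ contributes $o(\Omega^{-2})$. So do the terms $\kappa/\omega^2$ and $\chi'(0)/\omega$ on $|\omega|>1$, because $\int_1^T\omega^{-1}\sin(\omega x)\,d\omega$ is uniformly bounded.

It remains to bound $\int_{|\omega|>1}e^{-i\omega x}\chi(\omega)\omega^{-2}d\omega$. We treat $\omega>1$; negative $\omega$ is handled in the same way. By (2.6), the range $1\le\omega\le\Omega+1/\Omega$ contributes at most $C\Omega^{3/4-3}$. For $\omega>\Omega$,

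$$(H\ell_0)''(\omega)=\frac2\pi\int\frac{\ell_0(t)}{(\omega-t)^3}\,dt\ge\frac{c\,\Omega^3}{\omega^2(\omega-\Omega)},$$

as is seen by restricting the integral to $0\le\Omega-t\le\min(\Omega,\omega-\Omega)$.

Van der Corput's lemma (Stein (1993), Chapter VIII, §1.2) states that if $S$ is real and $|S''|\ge\Lambda$ on an interval, then on that interval
$$\Big|\int e^{iS}a\Big|\le C\Lambda^{-1/2}\Big(\sup|a|+\int|a'|\Big).$$
Apply it with $S=-\omega x-H\ell_0/2$ and $a=A/\omega^2$ on $[\Omega+d,\Omega+2d]$, where $d=2^j/\Omega$, $j\ge0$. By (2.6), this interval contributes at most

$$C\,\frac{(\Omega+d)d^{1/2}}{\Omega^{3/2}}\cdot\frac1{(\Omega+d)^2}\Big(\frac{\Omega+d}d\Big)^{3/8}\le\frac C{\Omega^2}\min\Big\{\Big(\frac d\Omega\Big)^{1/8},\Big(\frac\Omega d\Big)^{1/2}\Big\},$$

uniformly in $x$. Summing over $j$ proves (b).

(c) Here $\mathcal FW=(\chi-\kappa)/(i\omega)$. On $[-1,1]$, this function and its derivative are negligible by (2.7). For $\theta=0$ we have $|\chi|\le e^{-\ell_0/2}$, so $|\chi/\omega|\le C/(\Omega+|\omega|)$ when $|\omega|\ge1$. Therefore

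$$\|\mathcal FW\|_2^2\le C/\Omega,\qquad \|(\mathcal FW)'\|_2^2\le C\Omega^{-2}\|\ell'\|_2^2+C\le C\Omega .$$

Plancherel's theorem gives (c). ∎

The lower bounds use random treatment effects, as in Theorem 4.2(b) of [CP] (2007). We construct two effect distributions that produce different biases but almost the same censored data. For a distribution $G_j$ on $[0,\infty)$ and $X\sim G_j*\phi$, let $F_j(t)=E(X-t)^-$, and let $Q_j^a$ be the law of $\max(X,-a)$. Write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Lemma 2.2.** *For each large real $\zeta$ there are distributions $G_1,G_2$ on $[0,\infty)$ with the following properties. For every $a\ge0$, if $\zeta\ge\zeta_*(a)$, then*

$$|F_1(t)-F_2(t)|\ge\frac c{\sqrt\zeta\log\zeta}\qquad(-a\le t\le0), \tag{2.8}$$

$$d_H(Q_1^a,Q_2^a)\le C_a\,\zeta^{-1}\exp\{C\sqrt a\,(\log\zeta)^{3/4}\}. \tag{2.9}$$

*Proof.* Let $\Omega^2=2\log\zeta$, and let $q(x)=\Omega/(\Omega+x)^2$, a probability density on $[0,\infty)$. Let $W_l,\kappa_l,\alpha_l$ correspond to $\zeta_l=e^l\zeta$, $l=0,1,2$. Lemma 2.1(c) gives $\int W_l^2/q\le C$, and hence $\|W_l\|_1\le C$.

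Since $M(1-M)\ge c$ for $|\omega-\Omega|\le1/\Omega$,

$$\frac{d\alpha}{d\log\zeta}=\frac1\pi\int_0^\infty M(1-M)\,d\omega\ge\frac c\Omega .$$

Thus $d_1=\alpha_1-\alpha_0$ and $d_2=\alpha_2-\alpha_1$ are at least $c/\Omega$. The coefficients $(c_0,c_1,c_2)=(d_2,-d_1-d_2,d_1)/(d_1+d_2)$ satisfy

$$|c_l|\le1,\qquad \sum c_l=\sum c_l\alpha_l=0,\qquad \sum c_l\alpha_l^2=d_1d_2 .$$

Put $g=c_*\sum_lc_l(\kappa_0/\kappa_l)W_l$, where the absolute constant $c_*>0$ is small enough that $\|g\|_1\le1/4$. By (2.4),

$$\int g=0,\qquad \int xg=\frac{c_*\kappa_0}2\{d_1d_2+O(\zeta^{-1})\}\ge\frac c{\sqrt\zeta\log\zeta}. \tag{2.10}$$

Let $f=\phi*g$. When (2.2) is substituted, the terms in $\bar\Phi$ cancel. So on $[0,\infty)$, $f$ is a combination of the $W_l/\zeta_l$ with bounded coefficients. Using (2.4) and $\alpha_l\le C\Omega$, we obtain

$$\int_0^\infty \frac{f^2}q\le \frac C{\zeta^2},\qquad \Big|\int_0^\infty f\Big|+\Big|\int_0^\infty xf\Big|\le \frac C\zeta. \tag{2.11}$$

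The exponential series for $u$ gives
$$|u|([-a,0])\le\sum_{j\ge0}\frac{(a\|L\|_\infty)^j}{(j!)^2}\le\exp\big(2\sqrt{a\|L\|_\infty}\big),$$
and $\|L\|_\infty\le C\Omega^3$ by (2.5). The second line of (2.2) now yields

$$\sup_{[-a,0]}|f|\le\Gamma\equiv C\zeta^{-1}\exp\{C\sqrt a\,(\log\zeta)^{3/4}\}. \tag{2.12}$$

Define

$$G_{1,2}=\tfrac12\delta_0+\big\{(\tfrac12-\|g\|_1)q+|g|\pm g\big\}\,dx .$$

Then $F_1(t)-F_2(t)=2\int(x-t)^+f-2\int xg$. For $-a\le t\le0$, the first term has absolute value at most $C_a\Gamma=\zeta^{-1+o(1)}$. Thus (2.10) gives (2.8).

The density of $G_1*\phi$ is at least $cq$ on $[0,\infty)$ and at least $\phi(a)/2$ on $[-a,0]$. The atom of $Q_1^a$ has mass at least $\bar\Phi(a)/2$, and differs from that of $Q_2^a$ by $2|\int_{-a}^\infty f|\le C_a\Gamma$. Now (2.9) follows from (2.11), (2.12) and $d_H^2\le\int(dQ_1^a-dQ_2^a)^2/dQ_1^a$. ∎

## 3. BIAS CORRECTIONS FOR A NONNEGATIVE NORMAL MEAN

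Let $X\sim N(\xi,1)$ with $\xi\ge0$. The MLE $X^+$ has bias $\Psi(\xi)$. Define

$$b_k=(I-P)^k\Psi,\qquad h_k=\sum_{j<k}b_j,\qquad\text{so that}\quad \Psi-Ph_k=b_k .$$

After $k$ rounds of subtracting the estimated bias, the estimator is $X^+-h_k(X^+)$ and its bias is $b_k(\xi)$.

**Theorem 3.1.** (a) *For $k\ge0$,*

$$b_k(0)=\frac1\pi\int_0^\infty\lambda(1-\lambda)^k\,d\omega=\sum_{j=0}^k\binom kj\frac{(-1)^j}{\sqrt{2\pi(j+1)}},$$

*and $b_k(0)\sim1/(\pi k\sqrt{2\log k})$ as $k\to\infty$.*

(b) *For $k\ge2$,*

$$\|b_k\|_\infty\le\frac C{\sqrt k\log k},\qquad \|h_k\|_\infty\le\frac{C\sqrt k}{\log k},$$
$$\|b_k'\|_\infty\le\frac{C\log^2k}{\sqrt k},\qquad \|h_k'\|_\infty\le C\sqrt k\log^2k .$$

*Proof.* Put $\zeta=z/(1-z)$, so that $\kappa=\sqrt{1-z}$. For small $|z|$, (2.3) gives

$$\sum_{k\ge0}z^kb_k(x)=\frac{(I+\zeta P)^{-1}\Psi(x)}{1-z}=-\frac{J_\zeta(x)}{z\sqrt{1-z}} . \tag{3.1}$$

(a) By (2.4), at $x=0$ this equals $\alpha/z=\pi^{-1}\int_0^\infty\lambda\{1-z(1-\lambda)\}^{-1}d\omega$. Comparing coefficients gives the first formula, and the binomial theorem gives the second. Taking $\lambda$ as the variable of integration,
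$$b_k(0)=\frac1\pi\int_0^1(1-\lambda)^k\{2\log(1/\lambda)\}^{-1/2}d\lambda .$$
The substitution $\lambda=y/k$ gives the asymptotic form.

(b) The map $\zeta\mapsto v$ is analytic with values in the Banach algebra of measures with norm $\int(1+|x|)\,d|v|$. So the right side of (3.1) is analytic on $\mathbb C\setminus[1,\infty)$ and is locally bounded there, uniformly in $x$.

Apply Cauchy's formula on the contour used by Flajolet and Odlyzko (1990). It consists of:

- the arc $|1-z|=1/k$, $|\arg(1-z)|\le2\pi/3$;
- the segments $z=1+te^{\pm i\pi/3}$, $1/k\le t\le t_*$;
- the major arc of a fixed circle $|z|=\text{const}>1$ joining their outer ends.

For a small absolute $t_*$ and $k>1/t_*$, Lemma 2.1 applies on the first two parts, with $\Omega^2\asymp\log(1/|1-z|)$. On the segments $|z|\ge1+t/2$. Hence

$$|b_k(x)|\le\frac C{\sqrt k\log k}+C\int_{1/k}^{t_*}\frac{e^{-kt/4}}{\sqrt t\,\log(1/t)}\,dt+Ce^{-ck}\le\frac C{\sqrt k\log k}.$$

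The same argument applied to difference quotients, with Lemma 2.1(a) in place of (b), bounds $b_k'$. Bounded $k$ is covered by $\|b_k\|_\infty,\|b_k'\|_\infty\le2^k$. Summation gives the bounds for $h_k$ and $h_k'$. ∎

No function of $X^+$ achieves a better trade-off, apart from a constant.

**Theorem 3.2.** *Let $\beta>0$ be sufficiently small. If an estimator $T(X^+)$ satisfies $|E_\xi T-\xi|\le\beta$ for all $\xi\ge0$, then*

$$\sup_{\xi\ge0}\operatorname{Var}_\xi T\ge\frac c{\beta^2\log^4(1/\beta)} . \tag{3.2}$$

*This order is attained by $X^+-h_k(X^+)$ for a suitable $k\asymp\{\beta\log(1/\beta)\}^{-2}$. Moreover, $\|b_k\|_\infty\asymp1/(\sqrt k\log k)$ for $k\ge2$.*

*Proof.* Let $V$ be the supremum and put $e=X^+-T(X^+)$. Then $|E_\xi e-\Psi(\xi)|\le\beta$ and $E_\xi e^2\le C(1+V)$.

In Lemma 2.2 take $a=0$, and choose $\zeta\asymp\{\beta\log(1/\beta)\}^{-2}$ so that the right side of (2.8) is $4\beta$. Write $E_j$ for expectation when $\xi\sim G_j$. The Cauchy–Schwarz inequality gives

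$$2\beta\le|E_1e-E_2e|\le d_H(Q_1^0,Q_2^0)\,(2E_1e^2+2E_2e^2)^{1/2}\le C\zeta^{-1}\sqrt{1+V}.$$

This proves (3.2). By Theorem 3.1(b), $X^+-h_k(X^+)$ has absolute bias at most $C/(\sqrt k\log k)$ and variance at most $Ck/\log^2k$, which gives attainment.

Applying (3.2) to this estimator with $\beta=\|b_k\|_\infty$ gives the lower bound on $\|b_k\|_\infty$ for large $k$. For the remaining $k$, use $b_k(0)>0$. ∎

**Remark 3.1.** The bias of $X^+$ is greatest at $\xi=0$. After $k$ corrections, the maximum bias exceeds the bias at zero by a factor of order $\sqrt{k/\log k}$. For large $k$, simulation at the original least favorable case therefore understates the remaining bias.

## 4. THE COHEN–SACKROWITZ ESTIMATOR

The bias of the CSE is $-p\tau s^{-1}\sum_i\Psi(\Delta_i/\tau)$, and $Y_i/\tau\sim N(\Delta_i/\tau,1)$. By induction, $k$ rounds of bootstrap correction based on $\hat\Delta^{(1)}$ produce

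$$\check\mu_{0,k}=\check\mu_0+\frac{p\tau}s\sum_{i=1}^sh_k(Y_i^+/\tau),\qquad E_\mu\check\mu_{0,k}-\mu_0=-\frac{p\tau}s\sum_{i=1}^sb_k(\Delta_i/\tau). \tag{4.1}$$

**Theorem 4.1.** *For all $s\ge2$ and $m>0$,*

$$c\,(m^{-1}+p^2\epsilon_s^2)\le R_C\le C\,(m^{-1}+p^2\epsilon_s^2).$$

*The upper bound is attained by $\check\mu_{0,k}$ with $k=1+\lceil\min(\sqrt s,m)\rceil$.*

*Proof. Upper bound.* Let $e_k(y)=h_k(y^+)-y^-$. For $\xi\ge0$, Theorem 3.1 gives

$$Ee_k(\xi+Z)=-b_k(\xi),\qquad |EZe_k(\xi+Z)|=|b_k'(\xi)|\le C,\qquad Ee_k(\xi+Z)^2\le\frac{Ck}{\log^2k}. \tag{4.2}$$

We have $\check\mu_{0,k}=X_0+p\mathcal E$, where $\mathcal E=\tau s^{-1}\sum_ie_k(Y_i/\tau)$. Distinct $Y_i$ have correlation $\varrho=1/(1+m)$.

By Mehler's formula, the covariance of two distinct summands is $\sum_{l\ge1}\varrho^la_la_l'$, where $a_l,a_l'$ are their normalized Hermite coefficients. By (4.2), this is at most $C\varrho+C\varrho^2k/\log^2k$. Hence

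$$E\mathcal E^2\le C\tau^2\Big\{\frac1{k\log^2k}+\Big(\frac1s+\varrho^2\Big)\frac k{\log^2k}+\varrho\Big\}.$$

If $m\ge\sqrt s$, then $k\asymp\sqrt s$, $\tau^2\le2$ and $\varrho^2\le1/s$. If $m<\sqrt s$, then $k\asymp1/\varrho$ and $1/s\le4\varrho^2$, so the expression in braces is at most $C\varrho$. Since $\tau^2\varrho=1/m$, in both cases

$$E\mathcal E^2\le C(\epsilon_s^2+1/m). \tag{4.3}$$

This proves the upper bound.

*Lower bound.* Every estimator has maximum risk at least $1/m$. Indeed, fixing $\mu_1=\dots=\mu_s=0$ leaves a normal mean restricted to a half-line, for which the minimax risk equals the variance (Katz (1961)). Since $p^2\le s/m$, we may assume that $s$ is large.

In Lemma 2.2 take $\zeta=C_1\sqrt s$, with $C_1$ so large that $s\,d_H^2(Q_1^0,Q_2^0)\le1/4$. Under hypothesis $j$, let $\mu_0=0$ and let $\mu_1,\dots,\mu_s$ be i.i.d. $G_j$. The two laws of $(X_1^+,\dots,X_s^+)$ are then within $1/2$ in total variation.

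Couple the hypotheses so that these vectors agree with probability at least $1/2$, and use a common independent $X_0$. If $X_0\ge0$, then $Y_i^+=(X_i^+-X_0)^+$. So the two values of $\hat\Delta^{(1)}$ agree with probability at least $1/4$. Consequently, for any $B$ and any numbers $t_1,t_2$,

$$\tfrac12|t_1-t_2|\le\sum_{j=1}^2\big\{E_j(B(\hat\Delta^{(1)})+t_j)^2\big\}^{1/2}. \tag{4.4}$$

The function $\hat F$ is nondecreasing and 1-Lipschitz. For $t\le0$,

$$E_j\hat F(t)=F_j(t)\le\tfrac12,\qquad \operatorname{Var}_j\hat F(t)\le1/s. \tag{4.5}$$

Take $t_j=-pF_j(0)$. By (1.2), $|\check\mu_0-t_j|\le|X_0|+p|\hat F(0)-F_j(0)|$.

If $\check\mu_0+B$ has maximum risk $R$, each term on the right of (4.4) is therefore at most
$$\sqrt R+m^{-1/2}+ps^{-1/2}\le2\sqrt R+ps^{-1/2}.$$
By (2.8), $|t_1-t_2|\ge cp\epsilon_s$. Thus $R\ge cp^2\epsilon_s^2$ for large $s$. ∎

**Remark 4.1.** Since $mp^2\asymp\min(m,s^2/m)$, the ratio $mR_C$ of the optimal corrected risk to the risk of $X_0$ tends to infinity exactly when

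$$\sqrt s\,\log^2s\ll n_0/n\ll s^{3/2}/\log^2s .$$

Its order is largest when $n_0/n\asymp s$, as for paired data.

For paired data with equal means, (4.1) gives limiting biases $-0.1995$, $-0.0584$, $-0.0325$, $-0.0221$ for $k=0,1,2,3$. By Theorem 3.1(a), no fixed depth removes the bias. At $s=m=k=1$, where the MLE and CSE coincide, the exact bias is $-0.0826$; Table 5.2 of [CP] (2007) reports the simulated value $-0.0796$.

**Remark 4.2.** Suppose only the positive parts of independent $X_i\sim N(\xi_i,1)$, $\xi_i\ge0$, $i\le s$, are recorded. Then the minimax mean squared error for $\bar\xi=s^{-1}\sum\xi_i$ has exact order $\epsilon_s^2$. The estimator $s^{-1}\sum\{X_i^+-h_k(X_i^+)\}$ with $k\asymp\sqrt s$ attains it. Conversely, if $T$ has maximum risk $R$, then under hypothesis $j$ the statistic $s^{-1}\sum X_i^+-T$ is within $\sqrt R+2s^{-1/2}$ of $F_j(0)$ in $L^2$, and the coupling above applies.

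## 5. THE MAXIMUM LIKELIHOOD ESTIMATOR

In this section $s\ge2$ and $\gamma\ge\gamma_0>0$, and constants may depend on $\gamma_0$. Thus $p\asymp1/\gamma$. The proofs may assume that $s$ is large. For bounded $s$, the lower bounds follow from the bound $1/m$, and the upper bounds hold with $B=0$ because $0\le X_0-\hat\mu_0\le\hat F(X_0)/\gamma$.

The left side of (1.1) has slope at least $\gamma$. Hence, for every $t$,

$$|\hat\mu_0-t|\le|X_0|+\gamma^{-1}|\gamma t+\hat F(t)| . \tag{5.1}$$

**Theorem 5.1.** *If $\gamma\ge\gamma_0$, then*

$$c\,(m^{-1}+p^2\epsilon_s^2)\le R_1\le C\,(m^{-1}+p^2\epsilon_s^2).$$

*Proof.* Put $a=1/\gamma_0$.

*Lower bound.* Use the two hypotheses of Theorem 4.1, and let $t_j\in[-a,0]$ solve $\gamma t+F_j(t)=0$. By (5.1) and (4.5),
$$\{E_j(\hat\mu_0-t_j)^2\}^{1/2}\le m^{-1/2}+Cps^{-1/2}.$$
Since $F_2$ is 1-Lipschitz, (2.8) gives

$$(1+\gamma)|t_1-t_2|\ge|\gamma t_1+F_2(t_1)|=|F_2(t_1)-F_1(t_1)|\ge c\epsilon_s .$$

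Now apply (4.4) as before.

*Upper bound.* The required correction $T=X_0-\hat\mu_0\ge0$ solves $\gamma T=A(T)$, where

$$A(t)=\frac1s\sum_i(Y_i+t)^-=A(0)-\int_0^t\frac1s\sum_i\big\{1_{\{Y_i\le0\}}-I_y(Y_i)\big\}\,dy \tag{5.2}$$

and $I_y=1_{(-y,0]}$. We have $EA(0)\le1$, and the Gaussian Poincaré inequality gives $\operatorname{Var}A(0)\le1/s+1/m$. Since $T\le A(0)/\gamma$,

$$\|(T-a)^+\|_2\le C/(\gamma\sqrt s). \tag{5.3}$$

We next estimate $A$ on $[0,a]$ from $\hat\Delta^{(1)}$. Let $d=\lceil2\log s/\log\log s\rceil$, and let $\Pi_l$ be the orthonormal Legendre polynomials of $[0,1]$. For $0\le y\le a$ put

$$\tilde I_y=1_{(0,1]}\sum_{l<d}\Big(\int_{-y}^0\Pi_l\Big)\Pi_l .$$

Then $I_y-\tilde I_y$ is supported in $[-a,1]$, is bounded by $C^d=s^{o(1)}$, and is orthogonal to all polynomials of degree less than $d$.

The $d$th derivative of the density of $Y_i$ is bounded by $E|Z|^d\le\sqrt{d!}$. Taylor's theorem therefore gives

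$$|E(I_y-\tilde I_y)(Y_i)|\le C^d/\sqrt{d!}=s^{-1+o(1)}.$$

By Mehler's formula, $s^{-1}\sum_i(I_y-\tilde I_y)(Y_i)$ has variance at most $C^{2d}(1/s+\varrho)=s^{-1+o(1)}$.

In (5.2), replace $I_y$ by $\tilde I_y$ and $A(0)$ by $\tau s^{-1}\sum_ih_k(Y_i^+/\tau)$, with $k$ as in Theorem 4.1. The resulting function $\tilde A$ depends on the data only through $\hat\Delta^{(1)}$. By (4.3) and Minkowski's inequality,

$$\Big\|\sup_{[0,a]}|\tilde A-A|\Big\|_2\le C\epsilon_s+s^{-1/2+o(1)}\le C\epsilon_s .$$

Let $B$ be the smallest minimizer of $|\gamma t-\tilde A(t)|$ on $[0,a]$. Because $\gamma t-A(t)$ has slope at least $\gamma$,
$$\gamma|B-\min(T,a)|\le2\sup_{[0,a]}|\tilde A-A|.$$
With (5.3), this gives $\|\hat\mu_0+B-X_0\|_2\le Cp\epsilon_s$. ∎

The second estimate of $\Delta$ censors the data at $\hat\mu_0$ rather than at $X_0$, and so retains more observations. The exponent is nevertheless unchanged.

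**Theorem 5.2.** *If $\gamma\ge\gamma_0$, then*

$$c\,\big(m^{-1}+p^2s^{-1/2}e^{-C(\log s)^{3/4}}\big)\le R_2\le C\,(m^{-1}+p^2\epsilon_s^2).$$

*The lower bound holds for every estimator of $\mu_0$ that is a function of $(\hat\mu_0,\dots,\hat\mu_s)$. The upper bound is attained by*
$$\hat\mu_0+\frac1m\sum_{i=1}^sh_k(\hat\Delta^{(2)}_i),\qquad k=1+\lceil\sqrt s\rceil .$$

*Proof. Lower bound.* In Lemma 2.2 take $a=1+1/\gamma_0$ and $\zeta=\sqrt s\exp\{C_2(\log s)^{3/4}\}$. Choose $C_2$ so large that $s\,d_H^2(Q_1^a,Q_2^a)\to0$. Under hypothesis $j$, let $\mu_1,\dots,\mu_s$ be i.i.d. $G_j$ and let

$$\mu_0=t_j\equiv\{F_j(-a)-1\}/\gamma<0 .$$

The tree order holds, and (2.8) gives $|t_1-t_2|\ge cp/(\sqrt\zeta\log\zeta)$.

Put $U_i=\max(X_i,-a)$ for $i\ge1$, and $S=X_0-\hat F(-a)/\gamma$. For $t\ge-a$, equation (1.1) reads

$$\gamma t+\frac1s\sum_i(U_i-t)^-=\gamma S .$$

So if $S\ge-a$, then $\hat\mu_0\ge-a$ and the whole MLE vector is a function of $(U,S)$.

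Given the treatment observations, $S$ is normal with variance $1/m$ and mean $-\gamma^{-1}\{1+\hat F(-a)-F_j(-a)\}$. By (4.5) and Chebyshev's inequality, this mean is within $3/\sqrt{\gamma_0m}$ of $-1/\gamma$ with probability at least $8/9$. Also $\Pr_j(S<-a)\to0$.

First couple the treatment observations so that the two vectors $U$ agree with probability $1-o(1)$. Then, conditionally on them, couple the two values of $S$ maximally. When both conditional means lie in the stated interval, the values of $S$ agree with probability at least $2\bar\Phi(3/\sqrt{\gamma_0})$.

Hence, for large $s$, the two MLE vectors agree with probability at least $c$. Any function of that vector therefore has maximum risk at least $c(t_1-t_2)^2$. Together with the bound $1/m$, this proves the lower bound.

*Upper bound.* Take $\mu_0=0$. By (1.1), the stated estimator equals $X_0+\mathcal E(\hat\mu_0)/\gamma$, where now $\mathcal E(t)=s^{-1}\sum_ie_k(X_i-t)$.

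Let $t_0\le0$ solve $\gamma t+E_\mu\hat F(t)=0$. The summands of $\hat F(t_0)$ are independent with bounded fourth moments, so (5.1) gives $\|\hat\mu_0-t_0\|_4\le Cs^{-1/2}$. Since $\mu_i-t_0\ge0$, (4.2) and Theorem 3.1(b) give $\|\mathcal E(t_0)\|_2\le C\epsilon_s$.

The function $e_k$ has Lipschitz constant $\Lambda\le Cs^{1/4}\log^2s$. Thus $\xi\mapsto Ee_k'(\xi+Z)$ is $\Lambda$-Lipschitz on $\mathbb R$. On $[0,\infty)$ it equals $-b_k'$, which is bounded by $C$. So for $|t-t_0|\le s^{-1/3}$,
$$\|\mathcal E'(t)\|_2\le C+\Lambda s^{-1/3}+\Lambda s^{-1/2}\le C.$$

According as $|\hat\mu_0-t_0|$ is or is not at most $s^{-1/3}$, the first or the second term below gives the bound

$$|\mathcal E(\hat\mu_0)-\mathcal E(t_0)|\le\int_{|t-t_0|\le s^{-1/3}}|\mathcal E'(t)|\,dt+\Lambda s^{1/3}|\hat\mu_0-t_0|^2 .$$

The right side has $L^2$ norm at most $Cs^{-1/3}+C\Lambda s^{-2/3}\le C\epsilon_s$. ∎

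**Remark 5.1.** The loss relative to $X_0$ arises because the estimated effects discard the sizes of the order violations. The lower bounds do not cover corrections that retain this information. For example, (1.2) recovers $X_0$ from $\check\mu_0$ and $\sum Y_i^-$. Likewise, $\hat\Delta^{(1)}$ and $\hat\Delta^{(2)}$ together determine $X_0-\hat\mu_0$ whenever some $Y_i>0$.

**Remark 5.2.** We have not determined the subpolynomial factor in $R_2$. Also, the corrections constructed in this section are not the bootstrap iterates of the MLE itself. Whether those iterates attain the same order remains open.
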